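# Sharp Bounds on Optimal Regulation in Observationally Equivalent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaag (2026) shows that a regulator who chooses a corrective charge and Gaussian monitoring in a two-population network may switch discontinuously between policy regimes. We determine how far this analysis extends to *twins*: networks that reproduce the two-population activities, invoices, and payoffs at every charge. We assume no feedback from anticipated policy, evenly spread monitoring, and a uniform sunspot over potential-maximizing equilibria. Twins are exactly the networks whose lowest eigenvalue matches the two-population value and has a sign-valued eigenvector. After a change in the unit of precision, explicit twins approximate every monotone posterior-quality curve. We use them to characterize all limiting schedules of positive optimal charges. When the no-monitoring optimum is interior, we obtain a lower bound on the charge that is sharp across twins and monitoring costs. Twins can have no policy switch even under Jaag's sufficient conditions, and arbitrarily many switches when precision is cheap. For exposures near the specialization threshold, the constructions can be chosen to have no other stable equilibria, whatever their size.

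## 1. Introduction

A regulator may know how much producers specialize, what each of them pays, and how they respond to every charge. These facts seem to describe the interaction network well enough for policy. They omit one relevant feature: the number and arrangement of the configurations that could have produced them.

For example, suppose that half of the producers use each of two standards and that every producer conducts the same share of its business across the divide. There may be only one such division, in which case the regulator needs to learn which side is which. There may instead be many. The household externality is the same in both cases, but an observation that is decisive in the first can be almost useless in the second.

Jaag (2026) analyzes the first case. He gives primitive conditions for a discontinuous switch in optimal policy and leaves other topologies open. He also leaves the charge under Gaussian monitoring unranked relative to the charge under full information. We address both questions for the networks most favorable to an extension, namely those that replicate his private economy exactly. Throughout, we use his benchmark without anticipation, spread monitoring evenly, and select uniformly among potential maximizers.

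We obtain three sets of results. First, a spectral condition identifies all of these twin networks. Second, an explicit family of twins generates, in the limit and after rescaling precision, any monotone relation between precision and posterior quality. Third, we derive the exact restrictions that remain on optimal regulation. Where the no-monitoring charge is interior, the optimal charge can move from that level to the full-information level in any monotone manner as household risk falls. It can also overshoot. The largest possible reduction in the charge is three times the reduction produced by free and perfect information, and the factor three cannot be improved.

Section 2 discusses earlier work, Section 3 sets out the economy, and Sections 4 and 5 state the results. The appendix contains all proofs.

## 2. Related Literature

The closest work is Jaag (2026). We take from it the payoffs, the welfare criterion, the change of variables from precision to signal-to-noise ratio, and the increasing differences between exposure and amplitude. Nonconcavities in the value of information go back to Radner and Stiglitz (1984). Keppo, Moscarini, and Smith (2008) derive a discontinuous demand for Gaussian information about a binary state. Our question resembles the one Debreu (1974) answers for excess demand: which predictions survive when the underlying structure is unrestricted? The proof of our characterization adapts the monotonicity and envelope argument of screening theory (Rochet, 1987).

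Bramoullé, Kranton, and D'Amours (2014) use a potential and the lowest eigenvalue to study network games with linear best replies. A sign-valued extreme eigenvector is also the equality case of the eigenvalue bound for maximum cuts (Mohar and Poljak, 1990). We show that the same condition determines the global optimum of Jaag's quartic potential at every charge. Our networks are assembled from the negatively correlated hypercube used by Khot, Kindler, Mossel, and O'Donnell (2007). The exclusion of other stable equilibria parallels the disappearance of spurious Hopfield states near the critical temperature (Amit, Gutfreund, and Sompolinsky, 1985). Our proof borrows the reduction to pattern overlaps from that literature and a two-coordinate comparison in the spirit of Eaton (1970).

Abrupt learning in Gaussian noise is well understood. Niles-Weed and Zadik (2020) establish all-or-nothing recovery for nearly orthogonal signals, and Merhav, Guo, and Shamai (2010) exhibit more than one transition for hierarchical codes. We claim no novelty for these statistical phenomena. The signal distribution is chosen freely in that work, whereas here it must arise as the equilibrium set of a prescribed game.

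## 3. Network Economy and Public Instruments

### 3.1 Private activity

There are finitely many populations of atomistic producers, with positive masses $\pi_i$ summing to one. A *network* is a nonnegative row-stochastic matrix $W$ with $\pi_iw_{ij}=\pi_jw_{ji}$. Norms and gradients refer to $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. Under a charge $r$, a producer in population $i$ who chooses activity $y$ receives

$$
-\tfrac12y^2-\alpha y\sum_jw_{ij}x_j-\tfrac1{32}\sum_jw_{ij}(y-x_j)^4-\tfrac r4\sum_jw_{ij}(y-x_j)^2 .
$$

This is Jaag's payoff without anticipation. It is strictly concave in $y$. The vector of marginal returns is $-\nabla H(x)$, where

$$
H(x)=\tfrac12\left(1+\tfrac r2\right)\|x\|^2+\tfrac12\left(\alpha-\tfrac r2\right)\langle x,Wx\rangle+Q(x),\qquad
Q(x)=\tfrac1{64}\sum_{i,j}\pi_iw_{ij}(x_i-x_j)^4 .
$$

Equilibria are the critical points of $H$, and *potential maximizers* are its global minimizers. Stability refers to the adjustment $\dot x=-\nabla H(x)$.

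Fix $\alpha>1$ and an exposure $q\in(q_E,1)$, where

$$
q_E=\frac{\alpha+1}{2\alpha},\qquad E=E(q)=2\alpha-\frac{\alpha+1}{q}\in(0,\alpha-1).
$$

In Jaag's network, two equal populations place weight $q$ on each other. A charge $r\in[0,E]$ then produces activities $\pm\sqrt a$, with amplitude $a=E-r$. We call $W$ a **$q$-twin** if, for every $r\in[0,E]$, every potential maximizer satisfies $x_i^2=E-r$ for all $i$.

### 3.2 Timing, information, and welfare

The regulator knows $W$ and chooses the charge and a precision $\tau\ge0$. Precision costs $C(\tau)=c_1\tau+c_2\tau^2/2$, with $c_1,c_2>0$. A sunspot seen only by producers selects a potential maximizer uniformly. The regulator observes each $x_i$ with independent Gaussian noise of variance $1/(\pi_i\tau)$. It then supplies a service vector $t$ with surplus $\beta\langle x,t\rangle-\chi\|t\|^2/2$. The optimal service yields $B\,\mathbb E\|\mathbb E[x\mid Y]\|^2$, where $Y$ is the observation and $B=\beta^2/(2\chi)>0$.

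Welfare adds this gain to twice the average producer payoff after rebates. It subtracts the household risk loss $\eta\|x\|^2$, the administrative cost $\kappa r^2/2$, and $C(\tau)$, where $\eta,\kappa>0$. With two equal populations, these conventions give Jaag's model.

## 4. Decentralized Equilibrium on Twin Networks

### 4.1 A spectral characterization

Let $\Sigma$ be the set of vectors $\sigma$ with entries $\pm1$ and $W\sigma=(1-2q)\sigma$.

**Theorem 1 (Twin networks).** *A network is a $q$-twin if and only if its lowest eigenvalue is $1-2q$ and $\Sigma$ is nonempty. In that case, for every $r\in[0,E]$, the potential maximizers are exactly the profiles $\sqrt a\,\sigma$ with $\sigma\in\Sigma$. They are linearly stable when $a>0$.*

At each of these profiles, half of the producers choose each sign, and every producer places weight $q$ on the opposite sign. The distribution of activity, every invoice, and every payoff therefore coincide with their two-population values. Invoices reveal nothing about the sunspot.

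Let $S$ be uniform on $\Sigma$. Posterior quality $\mathbb E\|\mathbb E[S\mid Y]\|^2$ depends only on $v=a\tau$, and we denote it by $f_W(v)$. This function is continuous and nondecreasing, with $f_W(0)=0$ and $f_W\le1$.

A *twin economy* consists of a twin and a unit of precision $\Lambda>0$, so that spending $C(\tau)$ buys precision $\Lambda\tau$. Equivalently, the cost coefficients are $c_1/\Lambda$ and $c_2/\Lambda^2$. Define

$$
D=2q+\kappa,\qquad K=2\alpha(2q-1)-1+\kappa E,\qquad \theta=K-\eta .
$$

Up to a constant, the regulator solves

$$
\max_{0\le a\le E,\ \tau\ge0}\ \theta a-\tfrac D2a^2+Ba\,g(a\tau)-C(\tau),\qquad g(v)=f_W(\Lambda v). \tag{4.1}
$$

If the lowest eigenvalue is simple, then $\Sigma=\{\pm\sigma\}$, and (4.1) with $\Lambda=1$ is exactly Jaag's problem. A multiple eigenvalue allows very different behavior.

### 4.2 Networks with prescribed posterior quality

A *sector list* is a finite list of masses $m_j>0$ summing to one and integers $k_j\ge1$. Sector $j$ contains a population of mass $m_j2^{-k_j}$ for each $z\in\{\pm1\}^{k_j}$. For $0<\epsilon<2(1-q)$, the associated *cube network* is

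$$
w_{(j,z),(j',z')}=(1-\epsilon)\mathbf 1_{\{j=j'\}}\prod_{l=1}^{k_j}\frac{1-\rho z_lz'_l}{2}+\epsilon\, m_{j'}2^{-k_{j'}},\qquad \rho=\frac{2q-1}{1-\epsilon}.
$$

All links are positive. Producers have several binary characteristics and tend to interact with those who differ from them. Each sector can specialize along any one characteristic.

**Theorem 2 (Arbitrary posterior quality).** *Every cube network is a $q$-twin, and its $f_W$ depends only on the sector list. For every nondecreasing right-continuous $G:[0,\infty)\to[0,1]$, there are cube networks $W_n$ and units $\Lambda_n$ such that $f_{W_n}(\Lambda_nv)\to G(v)$ at every continuity point $v>0$ of $G$.*

### 4.3 Absence of other stable equilibria

On a range of exposures that does not shrink with network size, potential maximization can be replaced by stability alone.

**Theorem 3 (No other stable equilibria).** *There is $\bar q\in(q_E,1)$, depending only on $\alpha$, with the following property. For every sector list and all sufficiently small $\epsilon>0$, every equilibrium of the cube network outside $\sqrt a\,\Sigma$ is linearly unstable, for all $q\in(q_E,\bar q]$ and $r\in[0,E(q))$.*

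Since $\epsilon$ does not affect $f_W$, every construction below can be given this property when $q\le\bar q$. Relabeling and reversing characteristics acts transitively on $\Sigma$. The uniform sunspot is then the only selection among stable equilibria that respects the symmetries of the network.

## 5. Optimal Monitoring and Corrective Regulation

### 5.1 The attainable policy schedules

Fix $\alpha,q,\kappa,B,c_1,c_2$ and let household risk vary over a half-line, so that $\theta<\bar\theta$ for some $\bar\theta\le K$. A *schedule* is a nondecreasing left-continuous function $a:(-\infty,\bar\theta)\to[0,E)$ that vanishes for sufficiently low $\theta$. It describes the positive charge $E-a(\theta)$. Optimal amplitudes are always nondecreasing in $\theta$ and vanish for $\theta\le-B$.

A schedule is *attainable* if the optimal amplitudes of some sequence of twin economies converge to it at each of its continuity points. Given a schedule, define an implied value, precision, and quality by

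$$
V(\theta)=\int_{-\infty}^{\theta}a(t)\,dt,\qquad
C(\hat\tau)+\hat\tau C'(\hat\tau)=\tfrac D2a^2-V,\qquad
B\hat g=Da-\theta-\frac{\hat\tau C'(\hat\tau)}{a}, \tag{5.1}
$$

with $\hat g=0$ where $a=0$. The middle equation determines $\hat\tau\ge0$ whenever its right side is nonnegative.

**Theorem 4 (All restrictions on optimal regulation).** *A schedule is attainable if and only if*

1. *$Da(\theta)\ge\theta$ and $V(\theta)\le Da(\theta)^2/2$ for all $\theta$; and*
2. *$a\hat\tau$ and $\hat g$ are nondecreasing, and $\hat g\le1$.*

*Every attainable schedule is attainable with cube networks.*

The conditions contain no feature of Gaussian learning beyond the fact that additional precision cannot hurt. They are weak, as the next statement shows. Without monitoring, the interior optimum is $a^N=\theta/D$, with charge $r^N=E-a^N$. Full information lowers this charge by $B/D$, as long as it stays nonnegative.

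**Corollary 1 (Arbitrary information discounts).** *Let $h:(-\infty,\bar\theta)\to[0,B/D]$ be nondecreasing and left-continuous, with $h(\theta)=0$ for $\theta\le0$ and $\theta/D+h(\theta)<E$. Then the schedule $a(\theta)=\max\{\theta,0\}/D+h(\theta)$ is attainable.*

The limiting discount $r^N-r=h$ may thus be smooth, may jump at a dense set of risk levels, or may follow a Cantor function.

### 5.2 A sharp lower bound on the charge

**Theorem 5 (Range of optimal charges).** *Suppose $0<\theta<DE$, and let $\bar\Delta$ be the positive solution of*

$$
\bar\Delta+\frac{\bar\Delta^2}{a^N+\bar\Delta}=\frac{3B}{D}. \tag{5.2}
$$

*For every twin economy and all $c_1,c_2>0$, every optimal charge satisfies*

$$
r^N-\bar\Delta\le r\le r^N .
$$

*Conversely, for every $0<\Delta<\min\{\bar\Delta,r^N\}$, there are $c_1,c_2>0$ and a sequence of cube economies whose optimal charges converge to $r^N-\Delta$.*

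In particular, $r>r^N-3B/D$. The factor three is best possible because $\bar\Delta D/B\to3$ as $B\downarrow0$.

Costly monitoring can justify weaker regulation than free information because larger activity differences are cheaper to detect. Equation (5.2) is the limit that arises because monitoring must also pay for itself. By contrast, Jaag shows that active audited reporting raises the charge above an interior full-information level.

### 5.3 The number of regime switches

**Proposition 1 (No switch).** *Fix any $\alpha>1$ and $\kappa,B,c_1,c_2>0$, and let $\Lambda=1$. On a one-sector cube network with $k\ge\exp(2B(\alpha-1)^2/c_1)$, monitoring is never optimal. The optimal charge is unique and continuous in $(q,\eta)$.*

The proposition includes all primitives that satisfy the sufficient conditions of Jaag's Theorem 3. No condition on those primitives can therefore guarantee a switch on all twins.

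**Proposition 2 (Arbitrarily many switches).** *Fix $\alpha,\kappa,B,\eta,c_1,c_2$ and a compact interval $I\subset(q_E,1)$ on which $0<\theta<DE$. Let $q_1<\dots<q_n$ be interior points of $I$. There is $\Delta>0$ such that, for every $\delta>0$, one sector list and one unit $\Lambda$ have the following property. Within $\delta$ of each $q_j$ lies an exposure at which two globally optimal charges differ by at least $\Delta$.*

These are exact discontinuities in a finite economy.

## 6. Policy Implications and Model Scope

Fitting a two-population model to activity levels, invoices, and responses to the charge does not identify optimal policy, even if the fit is perfect. Such a fit does identify the no-monitoring and full-information charges. Theorem 5 gives the exact remaining range when neither the twin nor the monitoring cost is known.

Several restrictions matter. Producers do not anticipate the service, and the regulator cannot concentrate monitoring on chosen populations. Above $\bar q$, we rely on potential maximization and do not exclude other locally stable equilibria. The cube networks are very large and have a multiple lowest eigenvalue. They establish limits on what can be proved, and we do not claim that they are typical. Finally, the existence statements in Theorems 2, 4, and 5 and in Proposition 2 allow precision to become cheaper as the network grows. The bounds in Theorem 5 and Proposition 1 need no such rescaling.

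## 7. Conclusion

In the benchmark without anticipation, the private side of the two-population economy extends exactly to a spectrally defined class of networks. Its regime switch does not extend to that class: it can disappear or multiply. The restrictions that survive are the monotonicity conditions of Theorem 4 and the sharp bounds of Theorem 5.

## Appendix A. Proof of Theorem 1

Put $\lambda=2q-1$, $A=W+\lambda I$, $s=1+r/2$, and $p=\alpha-r/2$. Then $p\lambda-s=qa$ and $\max\{1,a\}<p\le\alpha$. Writing $d_{ij}=x_i-x_j$, we have

$$
H=\frac p2\langle x,Ax\rangle-\frac{qa}2\|x\|^2+Q(x)
=\frac{1+\alpha}2\|x\|^2+\sum_{i,j}\pi_iw_{ij}\left(\frac{d_{ij}^4}{64}-\frac{p\,d_{ij}^2}{4}\right).
$$

The second expression is coercive, so minimizers exist.

**Necessity.** At $r=E$, zero minimizes $H$, so $A\succeq0$. At $r<E$, a minimizer has the form $\sqrt a\,\sigma$ with $\sigma_i=\pm1$. Let $q_i$ be the weight that $i$ places on the opposite sign. The first-order condition is $q_i(2p-a)=1+\alpha$. Since $2p-a=(1+\alpha)/q$, we get $q_i=q$ and hence $A\sigma=0$.

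**Sufficiency.** Now the spectrum of $A$ lies in $[0,2q]$, and $A\mathbf 1=2q\mathbf 1$. Let $x$ be a critical point and $\bar x=\max_i|x_i|$. After a change of sign, assume $x_i=\bar x$ for some $i$. All $d_{ij}$ are then nonnegative, and the first-order condition gives

$$
(1+\alpha)\bar x=\sum_jw_{ij}\left(pd_{ij}-\tfrac18d_{ij}^3\right)\le\max_{d\ge0}\left(pd-\tfrac18d^3\right)=\sqrt{32p^3/27}.
$$

Since $p<1+\alpha$, it follows that $\bar x^2<2p$.

Let $b=\|x\|^2$, $e=\langle x,Ax\rangle$, and $y=x^2-b\mathbf 1$, with products taken coordinatewise. Note that $\langle y,\mathbf 1\rangle=0$. Expanding the fourth power and substituting $W=A-\lambda I$ yields

$$
\begin{aligned}
64Q&=4q\|x^2\|^2-8\langle x^3,Ax\rangle+6\langle x^2,Ax^2\rangle\\
&=16qb^2+4q\|y\|^2+6\langle y,Ay\rangle-8be-8\langle xy,Ax\rangle .
\end{aligned} \tag{A.1}
$$

Because $\|Ax\|^2\le2qe$,

$$
8|\langle xy,Ax\rangle|\le8\bar x\|y\|\sqrt{2qe}\le4q\|y\|^2+8\bar x^2e .
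$$

Using $b\le\bar x^2$, we conclude that

$$
64H(x)\ge-16qa^2+16q(b-a)^2+16(2p-\bar x^2)e .
$$

Every point of $\sqrt a\,\Sigma$ has $64H=-16qa^2$, so these points are minimizers. Any minimizer must have $b=a$ and $e=0$. Then $Ax=0$, and (A.1) forces $y=0$. Hence $x\in\sqrt a\,\Sigma$.

**Stability.** The Hessian of $Q$ at $x$ is the operator

$$
(L_xu)_i=\tfrac38\sum_jw_{ij}(x_i-x_j)^2(u_i-u_j).
$$

For $\sigma\in\Sigma$, put $A_\sigma=\operatorname{diag}(\sigma)A\operatorname{diag}(\sigma)\succeq0$. The identity $(\sigma_i-\sigma_j)^2=2(1-\sigma_i\sigma_j)$ gives

$$
L_\sigma-qI=\tfrac q2I-\tfrac34A+\tfrac34A_\sigma . \tag{A.2}
$$

The Hessian of $H$ at $\sqrt a\,\sigma$ is $pA+a(L_\sigma-qI)$. It is at least $(qa/2)I$ because $a<p$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**Spectrum.** A product of $d\ge1$ distinct characteristics in one sector, extended by zero, is an eigenvector with eigenvalue $(1-\epsilon)(-\rho)^d$. The sector-constant vectors contribute the eigenvalue $1$ and, if there are several sectors, $1-\epsilon$. Since $0<\rho<1$, the lowest eigenvalue is $-\lambda$. Its eigenspace consists of the vectors that have the form $\ell_\zeta(z)=\sum_l\zeta_lz_l$ in each sector.

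If $\ell_\zeta^2\equiv1$, then $\zeta_l\zeta_{l'}=0$ for $l\ne l'$, so $\ell_\zeta=\pm z_l$ for some $l$. Thus $\Sigma$ consists of one signed characteristic per sector, and Theorem 1 applies. This argument also covers $\epsilon=0$.

**Posterior quality.** States and noise are independent across sectors. In sector $j$, the degree-one coefficients of the observation are sufficient. After scaling, they equal $Z=\pm ve_l+\sqrt v\,\xi$, where $v=m_ja\tau$ and $\xi$ is standard normal in $\mathbb R^{k_j}$. Posterior probabilities are proportional to $e^{\pm Z_l}$. Using $\mathbb E\|\mathbb E[S\mid Y]\|^2=\mathbb E\langle S,\mathbb E[S\mid Y]\rangle$ and symmetry, we obtain

$$
f_W(v)=\sum_jm_jf_{k_j}(m_jv),\qquad
f_k(v)=\mathbb E\,\frac{\sinh Z_1}{\sum_{l\le k}\cosh Z_l},\quad Z=ve_1+\sqrt v\,\xi . \tag{B.1}
$$

We next recall the standard threshold for orthogonal signals. Let $k\to\infty$ with $v/(2\log k)\to\gamma$. If $\gamma>1$, the largest $|Z_l|$ and its sign identify the state with probability tending to one, so $f_k(v)\to1$. If $\gamma<\gamma'<1$, then $|Z_1|/\sqrt v\le\sqrt{2\gamma'\log k}$ with probability tending to one. The number of $l>1$ for which $|\xi_l|$ exceeds this bound is binomial with diverging mean. The bounded ratio in (B.1) therefore tends to zero in probability, and $f_k(v)\to0$.

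**Approximation.** Given masses $m_j$ and thresholds $v_j>0$, take $k_j=\lceil\exp(\Lambda m_jv_j/2)\rceil$. As $\Lambda\to\infty$,

$$
f_W(\Lambda v)\to\sum_jm_j\mathbf 1\{v\ge v_j\}
$$

away from the thresholds. Regard $G$ and each $f_W(\Lambda\,\cdot)$ as distribution functions of probability measures on $[0,\infty]$. Measures with finite support in $(0,\infty)$ are dense in the weak topology, which is metrizable. A diagonal sequence proves Theorem 2. ∎

**Proposition 1.** The law of $Z$ has density $e^{Z_1-v/2}$ relative to $N(0,vI)$. Writing $\mathbb E_0$ for expectation under the latter law, symmetry gives

$$
f_k(v)=e^{-v/2}\,\mathbb E_0\frac{\sinh^2Z_1}{\sum_l\cosh Z_l}\le\frac{e^{2v}-1}{2k}.
$$

Let $v_*=B(\alpha-1)^2/c_1$, so that $k\ge e^{2v_*}$. Convexity of the bound gives $f_k(v)\le v/v_*$ for $v\le v_*$. The same inequality holds for larger $v$ because $f_k\le1$. Hence $Baf_k(a\tau)\le c_1\tau<C(\tau)$ for all $\tau>0$. Problem (4.1) reduces to maximizing a strictly concave quadratic on $[0,E(q)]$. ∎

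## Appendix C. Proof of Theorem 3

Call a critical point *weakly stable* if its Hessian is positive semidefinite. We must show that every such point lies in $\sqrt a\,\Sigma$.

**An amplitude bound.** In the notation of Appendix A, a critical point on any twin satisfies $pe+4Q=qab$. Thus $e\le qb$, and $\sum\pi_iw_{ij}d_{ij}^2=4qb-2e\ge2qb$. Jensen's inequality gives $64Q\ge4q^2b^2$. Since $4Q\le qab$,

$$
\|x\|^2\le 4a/q\le8a. \tag{C.1}
$$

**Reduction for one sector.** First take one sector and $\epsilon=0$. Let $\Pi$ be the orthogonal projection on $\ker A$, and set

$$
M=sI+pW+\Pi=pA-qaI+\Pi .
$$

Its eigenvalues are $1-qa$ on $\ker A$ and at least $\lambda-\lambda^3-qa$ elsewhere. As $q\downarrow q_E$, we have $\lambda\to1/\alpha$ and $a\le E(q)\to0$. Restrict $q$ so that $\lambda$ is bounded away from one and these eigenvalues are bounded away from zero. All implied constants below are independent of $k$, $q$, and $r$.

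For $\zeta\in\mathbb R^k$, define

$$
\Phi(\zeta)=\tfrac12|\zeta|^2+\min_u\left\{\tfrac12\langle u,Mu\rangle+Q(u)-\langle\ell_\zeta,u\rangle\right\}.
$$

The minimizer $u(\zeta)$ is unique and smooth, and it solves $Mu+\nabla Q(u)=\ell_\zeta$. Moreover,

$$
\Phi(\zeta)=H(u(\zeta))+\tfrac12\|\ell_\zeta-\Pi u(\zeta)\|^2 .
$$

Let $x$ be weakly stable and write $\Pi x=\ell_\zeta$. Then $x=u(\zeta)$, and the last identity shows that $\zeta$ is a weakly stable critical point of $\Phi$. By (C.1), $|\zeta|^2\le8E(q)$.

**Bounds independent of dimension.** Let $\|\cdot\|_\gamma$ be the $L^\gamma$ norm under the uniform measure, with $\gamma\ge2$. Bonami's hypercontractive inequality and its degree-one consequence (O'Donnell, 2014, Chapters 9 and 10) state that

$$
\|Wu\|_\gamma\le\|u\|_{1+\lambda^2(\gamma-1)},\qquad \|\ell_\zeta\|_\gamma\le\sqrt{\gamma-1}\,|\zeta| .
$$

Here $W$ is the usual noise operator with parameter $\lambda$, composed with $z\mapsto-z$.

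Suppose $(M+tL_y)u=h$, for any profile $y$ and any $t\ge0$. Since $L_y\succeq0$, we have $\|u\|_2=O(\|h\|_2)$. Also $\langle L_yu,|u|^{\gamma-2}u\rangle\ge0$, because $L_y$ is a graph Laplacian with nonnegative weights. Pairing the equation with $|u|^{\gamma-2}u$ therefore gives

$$
\|u\|_\gamma\le\|h\|_\gamma+\alpha\|u\|_{1+\lambda^2(\gamma-1)}+\sqrt{\gamma-1}\,\|u\|_2 .
$$

A bounded number of iterations reduces the exponent to at most two. Hence

$$
\|u\|_\gamma=O_\gamma(\|h\|_\gamma). \tag{C.2}
$$

Since $\nabla Q(u)=L_uu/3$, this implies $\|u(\zeta)\|_\gamma=O_\gamma(|\zeta|)$.

Write $\nabla Q(u)=T(u,u,u)$ with $T$ symmetric and trilinear. Jensen's and Hölder's inequalities bound $\|T(u,u',u'')\|_\gamma$ by $\|u\|_{3\gamma}\|u'\|_{3\gamma}\|u''\|_{3\gamma}$. Differentiate $Mu+T(u,u,u)=\ell_\zeta$ in unit directions. A first derivative $\partial u$ solves $(M+L_u)\partial u=\ell_{\zeta'}$ with $|\zeta'|=1$. A higher derivative solves an equation with the same operator, whose right side is a sum of terms $T$ in derivatives of lower order.

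By (C.2) and induction, the derivatives of $u$ up to order four are $O_\gamma(1)$ in every $L^\gamma$ on $|\zeta|\le1$. The derivative of $\Phi$ in direction $\zeta'$ is $\zeta\cdot\zeta'-\langle u(\zeta),\ell_{\zeta'}\rangle$. The fifth derivatives of $\Phi$ in unit directions are therefore $O(1)$ on that ball.

**Instability of mixtures.** The fourth-order Taylor polynomial of $\Phi$ at zero is a multiple of $|\zeta|^2$ plus $(1-qa)^{-4}Q(\ell_\zeta)$. Across a random link, characteristics differ independently with probability $q$, so

$$
Q(\ell_\zeta)=\frac q4\sum_l\zeta_l^4+\frac{3q^2}{2}\sum_{l<l'}\zeta_l^2\zeta_{l'}^2 .
$$

Let $\mathcal R=\zeta_1\partial_2-\zeta_2\partial_1$ be the derivative along rotations of the first two coordinates. Then

$$
\mathcal RQ(\ell_\zeta)=q(3q-1)\,\zeta_1\zeta_2(\zeta_1^2-\zeta_2^2).
$$

Let $\tilde\Phi$ be the Taylor remainder. Its fourth derivatives are $O(|\zeta|)$ and its fifth derivatives are $O(1)$. The fourth derivatives of $\mathcal R\tilde\Phi$ are thus $O(|\zeta|)$. Both $\Phi$ and $\tilde\Phi$ are invariant under signed permutations. With the other coordinates fixed, $\mathcal R\tilde\Phi$ therefore vanishes on the four lines $\zeta_1=0$, $\zeta_2=0$, and $\zeta_1=\pm\zeta_2$.

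On a centered disc, a smooth function that vanishes on a line through the origin equals the signed distance to that line times an average of its normal derivative. Applying this fact four times gives

$$
\mathcal R\Phi=\zeta_1\zeta_2(\zeta_1^2-\zeta_2^2)\,\Gamma(\zeta),\qquad
\Gamma(\zeta)=\frac{q(3q-1)}{(1-qa)^4}+O(|\zeta|),
$$

with $\Gamma$ smooth. Choose $\bar q$ so close to $q_E$ that $8E(\bar q)\le1$ and $\Gamma>0$ whenever $|\zeta|^2\le8E(\bar q)$. This choice depends only on $\alpha$.

Write $(\zeta_1,\zeta_2)=R(\cos\psi,\sin\psi)$. Then $\partial_\psi\Phi=\tfrac14R^4\Gamma\sin4\psi$. A critical point with $\zeta_1\zeta_2\ne0$ has $\cos4\psi=-1$, so $\partial_\psi^2\Phi=-R^4\Gamma<0$. It is not weakly stable.

By symmetry, a weakly stable $\zeta$ has at most one nonzero coordinate, say $\zeta_l$. Uniqueness of $u(\zeta)$ then gives $x=dz_l$, where $(1-qa)d+qd^3=\zeta_l$. Equilibrium requires $d=0$ or $d^2=a$. At zero, the Hessian of $H$ has eigenvalue $-qa<0$. Hence $x=\pm\sqrt a\,z_l$.

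**Linking the sectors.** Fix a sector list and suppose the theorem fails. Then there are $\epsilon_n\to0$, $q_n\in(q_E,\bar q]$, $a_n\in(0,E(q_n)]$, and weakly stable points $\sqrt{a_n}\,y_n$ with $y_n\notin\Sigma$. By (C.1), we may assume $(q_n,a_n,y_n)\to(q,a,y)$.

The projection $\Pi$ on $\ker A$ does not depend on $q$ or $\epsilon$. For $a>0$, the equilibrium equation is equivalent to

$$
F(y):=pAy+\bigl(\Pi+a(I-\Pi)\bigr)\bigl(\nabla Q(y)-qy\bigr)=0 .
$$

The map $F$ is polynomial in $y$, with coefficients continuous in $(q,a,\epsilon)$, including at $a=0$. It vanishes on $\Sigma$ for all parameters. We claim that $y\in\Sigma$ and that the Jacobian of $F$ at the limit is invertible.

If $a>0$, the one-sector result gives $y\in\Sigma$. The Jacobian is $(a^{-1}\Pi+I-\Pi)$ times the Hessian of $H$, which is invertible by Theorem 1.

If $a=0$, then $Ay=0$, and $y$ is a weakly stable critical point of $Q-q\|\cdot\|^2/2$ restricted to $\ker A$. The rotation argument, applied to this polynomial in each sector, again gives $y\in\Sigma$. A vector $h$ in the kernel of the Jacobian satisfies $Ah=0$ and $\Pi(L_y-qI)h=0$. By (A.2), $h=0$.

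In both cases, $F$ is injective on a fixed neighborhood of $y$ for all nearby parameters. Thus $y_n=y$ for large $n$, a contradiction. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

**Lemma 1.** *Let $g_n=f_{W_n}(\Lambda_n\,\cdot)$ converge to $G$ as in Theorem 2, and let $q_n\to q\in(q_E,1)$. The corresponding optimizers of (4.1) are bounded, and every limit point solves (4.1) at $q$ with $G$ in place of $g$.*

*Proof.* Optimality implies $C(\tau)\le BE$, which gives boundedness. If $(a_n,\tau_n)\to(a,\tau)$, monotonicity and right-continuity give $\limsup g_n(a_n\tau_n)\le G(a\tau)$. The payoff of the limit point is thus at least the limit superior of the optimal values.

Conversely, take any feasible $(a',\tau')$ with $a'>0$ and a continuity point $v>a'\tau'$ of $G$. Economy $n$ can use amplitude $\min\{a',E(q_n)\}$ and signal-to-noise ratio $v$. Letting $n\to\infty$ and then $v\downarrow a'\tau'$ shows that the limit inferior of the values is at least the payoff of $(a',\tau')$. The case $a'=0$ is immediate. ∎

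**Necessity.** In a twin economy, the value $V_n$ of (4.1) is convex in $\theta$ and vanishes for $\theta\le-B$. Every optimal amplitude $a_n(\theta)$ is a subgradient. Hence $a_n$ is nondecreasing and $V_n(\theta)=\int_{-\infty}^\theta a_n$.

At an optimum with $0<a<E$, varying $a$ with $v=a\tau$ fixed gives

$$
\theta+Bg(v)-Da+\tau C'(\tau)/a=0. \tag{D.1}
$$

It follows that $Da\ge\theta$ and $V_n=Da^2/2-C(\tau)-\tau C'(\tau)$. Both conclusions also hold at an optimum with $a=0$, where $\tau=0$ and $\theta\le0$. Thus (5.1) recovers the actual precision and quality whenever $a<E$.

Next, $v$ is nondecreasing in $\theta$ over such optima. Given $a>0$, the optimal $v$ maximizes

$$
Bg(v)-c_1v/a^2-c_2v^2/(2a^3).
$$

This expression is independent of $\theta$ and has strictly increasing differences in $(a,v)$. A strictly larger amplitude therefore has a weakly larger $v$. The same interior amplitude cannot be optimal at two values of $\theta$, since one pair $(a,v)$ would then satisfy (D.1) at both. Hence $v$ and $g(v)$ are nondecreasing.

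Suppose now that $a_n\to a$ at continuity points. Bounded convergence gives $V_n\to V$. At those points, precisions converge to $\hat\tau$, and qualities converge to $\hat g$ wherever $a>0$. Conditions 1 and 2 pass to the limit. They extend to all $\theta$ because $a$, $\hat\tau$, and $\hat g$ are left-continuous.

**Sufficiency.** Define

$$
J(u,v)=\sup_{0<a\le E}\left\{ua-\tfrac D2a^2-C(v/a)\right\}.
$$

The maximand is strictly concave. Let $a^*(u,v)$ be its maximizer, with $a^*=0$ when $v=0$ and $u\le0$. Then $a^*$ is nondecreasing in both arguments, and $\partial_uJ=a^*$.

Put $\hat v=a\hat\tau$. Equation (5.1) and condition 1 give

$$
a(\theta)=a^*\bigl(\theta+B\hat g(\theta),\hat v(\theta)\bigr),\qquad
V(\theta)=J\bigl(\theta+B\hat g(\theta),\hat v(\theta)\bigr).
$$

For any $\theta$ and $\theta'$, condition 2 therefore implies

$$
V(\theta)-J\bigl(\theta+B\hat g(\theta'),\hat v(\theta')\bigr)
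=\int_{\theta'}^{\theta}\Bigl[a^*\bigl(t+B\hat g(t),\hat v(t)\bigr)-a^*\bigl(t+B\hat g(\theta'),\hat v(\theta')\bigr)\Bigr]dt\ge0. \tag{D.2}
$$

Let $G$ be the right-continuous version of $v\mapsto\sup\{\hat g(\theta'):\hat v(\theta')\le v\}$. It is nondecreasing, and it takes values in $[0,1]$ because $\hat v=\hat g=0$ for low $\theta'$. Whenever $\hat v(\theta')\le v$ and $0<a'\le E$, inequality (D.2) gives

$$
\bigl(\theta+B\hat g(\theta')\bigr)a'-\tfrac D2a'^2-C(v/a')\le V(\theta).
$$

Taking the supremum over $\theta'$ and then a right limit in $v$ shows that (4.1) with quality $G$ has value at most $V(\theta)$. The policy $(a(\theta),\hat\tau(\theta))$ attains this value. Every optimal amplitude is a subgradient of $V$, so it equals $a(\theta)$ at continuity points. Theorem 2 and Lemma 1 complete the proof. ∎

**Corollary 1.** Clearly $Da\ge\theta$. For $\theta\ge0$,

$$
Z(\theta):=\tfrac D2a^2-V=\theta h-\int_0^\theta h(t)\,dt+\tfrac D2h^2 .
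$$

Let $0\le\theta_0<\theta_1$, and use subscripts for evaluation at these points. Monotonicity of $h$ gives

$$
0\le Z_1-Z_0\le Da_1(h_1-h_0).
$$

Thus $Z\ge0$, and $\hat\tau$ and $a\hat\tau$ are nondecreasing. Put $P=\hat\tau C'(\hat\tau)=Z-C(\hat\tau)$. Then $P_1-P_0\le Da_1(h_1-h_0)$.

Taking $\theta_0=0$ shows that $B\hat g=Dh-P/a$ lies in $[0,B]$. For $\theta_0>0$,

$$
\frac{P_1}{a_1}-\frac{P_0}{a_0}\le\frac{P_1-P_0}{a_1}\le D(h_1-h_0),
$$

so $\hat g$ is nondecreasing. Theorem 4 applies. ∎

## Appendix E. Proofs of Theorem 5 and Proposition 2

**The bounds.** Let $(a,\tau)$ be optimal. If $a<a^N$, raising $a$ to $a^N$ at fixed $\tau$ strictly increases welfare. Hence $a=a^N+\Delta$ with $\Delta\ge0$. Lowering $a$ at fixed $v$ is feasible, and $\tau C'(\tau)\le2C(\tau)$, so

$$
D\Delta\le Bg(v)+\tau C'(\tau)/a\le B+2C(\tau)/a .
$$

Comparison with $(a^N,0)$ gives $C(\tau)\le Ba-D\Delta^2/2$. Together these inequalities yield $\Delta+\Delta^2/(a^N+\Delta)\le3B/D$. The left side is increasing, so $\Delta\le\bar\Delta$.

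**Sharpness.** Fix $0<\Delta<\min\{\bar\Delta,r^N\}$ and put $a_1=a^N+\Delta<E$. The number $\Delta+\Delta^2/a_1$ is below both $3B/D$ and $3\Delta$. We can therefore choose $g_1\in(0,1)$ with

$$
\tfrac13\left(\Delta+\Delta^2/a_1\right)<Bg_1/D<\Delta .
$$

Let $G(v)=g_1\mathbf 1\{v\ge a_1\}$, and choose positive costs with $c_1+c_2=a_1(D\Delta-Bg_1)$. Under $G$, only $v=0$ and $v=a_1$ can be optimal. At $v=a_1$, condition (D.1) holds at $(a,\tau)=(a_1,1)$. By strict concavity, this is the best policy with that $v$. Its advantage over $(a^N,0)$ is

$$
\frac{Da_1}{2}\left(\frac{3Bg_1}{D}-\Delta-\frac{\Delta^2}{a_1}\right)-\frac{c_1}{2},
$$

which is positive for small $c_1$. It is then the unique optimum, and Theorem 2 and Lemma 1 apply. ∎

**Proposition 2.** Fix a small $\gamma>0$ and set $g_j=j\gamma$ and $v_0=0$. Define $v_j>v_{j-1}$ successively so that

$$
U_j(q):=J\bigl(\theta(q)+Bg_j,\,v_j\bigr)
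$$

equals $U_{j-1}(q)$ at $q=q_j$. Here $J$ uses $D(q)$ and $E(q)$. Such a $v_j$ exists because, for $u>0$, the function $J$ is continuous, strictly increasing in $u$, and decreasing in $v$ at rate at least $c_1/E$. This also gives $v_j=O(\gamma)$.

For small $\gamma$, we have $g_n\le1$, and the maximizing amplitudes $a_j(q)$ are interior throughout $I$. Their first-order conditions imply $a_0(q)<\dots<a_n(q)$. By the envelope theorem,

$$
\frac{d}{dq}(U_j-U_{j-1})=\int_{a_{j-1}}^{a_j}\left(4\alpha+\kappa\frac{\alpha+1}{q^2}-2a\right)da>0 .
$$

Let $G$ equal $g_j$ on $[v_j,v_{j+1})$, where $v_{n+1}=\infty$. Under $G$, only the ratios $v_0,\dots,v_n$ can be optimal. Near $q_j$, the unique optimal amplitude is $a_{j-1}(q)$ on the left and $a_j(q)$ on the right. Exactly these two are optimal at $q_j$.

Let $3\Delta=\min_j[a_j(q_j)-a_{j-1}(q_j)]$. Reduce $\delta$ so that the intervals $I_j=[q_j-\delta,q_j+\delta]$ are disjoint subsets of $I$ on which $a_{j-1}$ and $a_j$ vary by less than $\Delta/2$. By Theorem 2, Lemma 1, and compactness, one cube economy has the following property for every $j$. On $I_j$, every optimal amplitude is within $\Delta$ of $a_{j-1}(q_j)$ or of $a_j(q_j)$. The first case occurs at the left endpoint and the second at the right endpoint.

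By the maximum theorem, the sets of exposures at which the two cases occur are closed. They cover the connected interval $I_j$, so they intersect. At a common point, two optimal charges differ by at least $\Delta$. ∎
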